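# A square-root law for derivative-free methods on partially separable monotone equations of polylogarithmic bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ equations whose mapping is a sum of monotone Lipschitz elements, each involving at most $s$ consecutive variables, with each variable in at most $s$ elements. No differentiability is assumed. Suppose that the sum is strongly monotone with condition number $\kappa$, and put $\nu=\min\{n,\kappa\}$, or $\nu=\min\{n,\sqrt\kappa\}$ if it is a gradient. We count rounds in which every element may be evaluated once. For each $\delta>0$ and for $s$ polylogarithmic in $\nu$, every randomized method needs $\nu^{1/2-\delta}$ rounds to reduce the residual by the factor $2\kappa$. This remains true if a round may contain polynomially many evaluations. We also give a randomized derivative-free method that needs $\sqrt\nu$ rounds, up to a polynomial in $s$ and logarithmic factors. The optimal exponent is therefore $1/2$.

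**Keywords** Nonlinear monotone equations · Derivative-free method · Banded systems · Partial separability · Complexity lower bound

**Mathematics Subject Classification** 65H10 · 90C56 · 90C60 · 68Q17

## 1 Introduction

The subject of this paper is the system

$$F(x)=0,\qquad x\in X, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is closed and convex, and $F$ is partially separable in the sense of [3]:

$$F(x)=\sum_{\ell=1}^m U_\ell^TG_\ell(U_\ell x). \tag{1.2}$$

Each known matrix $U_\ell$ selects at most $s$ variables, each variable is selected at most $s$ times, and each *element* $G_\ell$ is monotone and Lipschitz continuous. The system is *banded* if the variables of every element lie among $s$ consecutive indices. We write $|\cdot|$ or $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the projection onto $\Omega$. For a matrix, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ is the spectral norm.

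Large nonsmooth problems of the form (1.1) are commonly treated by derivative-free variants of the projection method of Solodov and Svaiter [2]. Ou and Li [1] combined that method with a scaled memoryless quasi-Newton direction, proved linear convergence under an error bound, and proposed to look for more effective directions. In all eight of their test problems an unknown is coupled to at most two neighbours, but the method does not use this fact. For smooth problems the benefit of a band is classical, since $O(s)$ evaluations approximate the whole Jacobian [4]. We ask how much a band can help when $F$ is only monotone and Lipschitz.

We measure the cost in *rounds*. In one round a method may evaluate every element once, at points chosen from the results of earlier rounds. These points need not agree on shared variables, and computation between rounds is not counted. A round can simulate an evaluation of $F$. Conversely, one evaluation of $F$ simulates a round if $F$ is a known linear map plus a block diagonal map, or if its equations are $x_t-\phi_t(x_{t-1})=0$.

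Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz, and define

$$\kappa=L/\mu,\qquad \bar\kappa=\begin{cases}\sqrt\kappa&\text{if $F$ is known to be a gradient},\\ \kappa&\text{otherwise},\end{cases}\qquad \nu=\min\{n,\bar\kappa\}. \tag{1.3}$$

Without structure, about $\nu$ evaluations suffice, by the extragradient method [5], accelerated gradient descent [6] or cutting planes [7]. The matching lower bounds in $\kappa$ [6, 8] use linear problems. They either restrict the method to a linear span or hide the coordinates by a rotation. A linear problem with a known band is recovered in $O(s)$ evaluations, so these bounds do not apply here.

Lower bounds for parallel methods go back to Nemirovski [9]. Bubeck et al. [10] showed that nearly $\sqrt n$ rounds can be necessary in nonsmooth convex minimization. These constructions hide directions involving all $n$ variables. Placed inside one element, they give a bound that depends only on $s$.

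For sums of convex functions of few variables, Dong et al. [11] showed that a nearly linear total number of element evaluations suffices. They also explain that interior-point methods [12] with sampled barriers need about $\sqrt n$ iterations. These upper bounds require a potential function.

Our results are as follows.

- **Lower bound (Theorem 4.7).** For each $\delta>0$, banded problems with $s$ polylogarithmic in $\nu$ require $\nu^{1/2-\delta}$ rounds at relative residual $1/(2\kappa)$. This holds in both cases of (1.3), for all randomized methods with polynomially many evaluations.
- **Recurrences (Theorem 4.6).** In the same sense, computing a composition of $N$ nonexpansive maps in polylogarithmic dimension, to constant accuracy, requires $N^{1/2-\delta}$ rounds.
- **Upper bound (Theorems 3.6 and 3.8).** A randomized method solves (1.1)–(1.2) in about $\sqrt n$ rounds and $n$ element evaluations. For banded strongly monotone problems it takes about $\sqrt\nu$ rounds. Factors polynomial in $s$ and logarithmic in the other parameters are suppressed.

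The lower bound is the main contribution. Its ingredients are pointer chasing [18], the polynomial designs of [19, 20] and Kirszbraun's theorem [21]. The new step is a recursive way of combining them. It multiplies the sequential depth by $D$ and the length by about $D^2$, while the width grows only additively.

The method uses Minty's parametrization [13] and the short steps of interior-point methods [12], but no barrier. For conic problems with barriers, these two viewpoints are related in [14]. We also borrow the recursive estimator of [15] and the decay argument of [16, 17].

Section 2 describes the method and Sect. 3 analyzes it. Section 4 proves the lower bounds and can be read independently. Section 5 lists what remains open.

## 2 New method

We make two assumptions.

**A1** We have $0\in X$, and (1.1) has a solution $x^*$ with $\|x^*\|\le R$, where $R$ is known.

**A2** The mapping $F$ has the form (1.2). Every element is monotone and $L$-Lipschitz on the whole space, where $L$ is known.

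Thus $m\le sn$, and $F$ is $sL$-Lipschitz. We scale the problem so that $L=R=1$, which gives $\|F(0)\|\le s$. After one round at the origin, we add constants to the elements so that each entry of $F(0)$ is carried by a single element. This leaves $F$ unchanged and ensures $|G_\ell(0)|\le s$.

Let $\epsilon\in(0,1/2]$ be the required residual and let $\mathbb B$ be the unit ball. Put

$$\delta_0=\tfrac1{300},\qquad K=4\sqrt s/\delta_0,\qquad \sigma=c_0\epsilon^2/s^4,$$

with a sufficiently small absolute constant $c_0$. Define

$$\tilde G_\ell(y)=G_\ell(y)+\sigma y+K(y-P_{\mathbb B}y),\qquad W(x)=\sigma x+x-P_Xx,$$

$$\tilde F(x)=W(x)+\sum_\ell U_\ell^T\tilde G_\ell(U_\ell x).$$

Each $\tilde G_\ell$ is $\sigma$-strongly monotone and $\Lambda$-Lipschitz, where $\Lambda=K+2$.

**Lemma 2.1** *If $\|\tilde F(x)\|\le\sigma$, then $\|F(P_Xx)\|\le\epsilon$.*

*Proof* The terms containing projections vanish at $x^*$, so $\|\tilde F(x)-\tilde F(x^*)\|\le(s+2)\sigma$. Since $I-P_X$ and $I-P_{\mathbb B}$ are firmly nonexpansive,

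$$\sigma\|x-x^*\|^2+\|x-P_Xx\|^2+K\sum_\ell|(I-P_{\mathbb B})U_\ell x|^2\le(s+2)\sigma\|x-x^*\|.$$

Hence $\|x-x^*\|\le s+2$, and the left side is at most $(s+2)^2\sigma$. It follows that $\|\tilde F(x)-F(x)\|$ and $\|F(x)-F(P_Xx)\|$ are both $O(s^2\sqrt\sigma)$. The choice of $c_0$ gives the claim. □

We next describe the information kept for one element $\tilde G$. We denote its dimension by $s$, since all bounds below remain true in smaller dimension. On $\mathbb R^s\times\mathbb R^s$ let $q(y,g)=y^Tg$. A *frame of scale* $t>0$ is an affine map

$$\Phi(u,v)=\Phi(0,0)+t(S_+u+S_-v),\qquad q(S_+u+S_-v)=|u|^2-|v|^2. \tag{2.1}$$

Its *centre* is $\Phi(0,0)$. Write $S=[S_+,S_-]$, and let $Y_\pm$ and $Z_\pm$ be the upper and lower halves of $S_\pm$. Because $(Y_\pm u)^TZ_\pm u=\pm|u|^2$, the matrices $Y_\pm$ are invertible.

For fixed $u$, define

$$\Psi_u(v)=t^{-1}Y_-^T\big(\tilde G(y)-g\big),\qquad (y,g)=\Phi(u,v). \tag{2.2}$$

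This map is $1$-strongly monotone and $(\Lambda+1)\|S\|^2$-Lipschitz. Its unique zero $\mathcal N(u)$ is the unique $v$ for which $\Phi(u,v)$ lies on the graph of $\tilde G$. By (2.1) and monotonicity, $\mathcal N$ is nonexpansive.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^s$. For a square integrable vector function $Y(\xi)$, put $\mathcal PY=(\mathbb EY,\mathbb E\,Y\xi^T)$. Bessel's inequality gives $|\mathcal PY|\le\|Y\|_{L^2}$. The *defect* of the frame is

$$h(\Phi)=\mathcal P\mathcal N=(e,E).$$

It vanishes exactly when the plane $v=0$ is the least squares fit to the graph. We call $\Phi$ *regular* if $|h(\Phi)|\le1/2$.

A *move* $V=(d,c,B,\eta)\in\mathbb R^s\times\mathbb R^s\times\mathbb R^{s\times s}\times\mathbb R$ has the Euclidean norm $|V|$ and is identified with the vector field

$$V(u,v)=(d+B^Tv-\eta u,\ c+Bu-\eta v).$$

On differences of points, its flow $e^{\tau V}$ multiplies $|u|^2-|v|^2$ by $e^{-2\tau\eta}$. Hence $\Phi e^{\tau V}$ is a frame of scale $te^{-\tau\eta}$. We write

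$$h'(\Phi)V=\frac{d}{d\tau}h(\Phi e^{\tau V})\Big|_{\tau=0}.$$

With the absolute constant $C_1\ge1$ of Lemma 3.2 below, set

$$\rho=\frac{\delta_0}{10C_1s^3},\qquad \eta=\frac{\rho}{100\sqrt{ms}},\qquad \Gamma=\frac{8\Lambda}{\sqrt\sigma},$$

$$t_0=\frac{2(s+K)}{\delta_0},\qquad t_{\rm end}=\frac{\sigma}{2m(1+\Lambda)\sqrt s\,\Gamma}.$$

**Algorithm 2.1**

**Step 0** Set $x=0$ and $t=t_0$. For every $\ell$, set $\hat h_\ell=0$ and
$$\Phi_\ell(u,v)=t_0\big(K^{-1/2}(u+v),\,K^{1/2}(u-v)\big).$$
Mark all elements.

**Step 1** For every marked element, use Lemma 3.4 to compute estimates $\bar h_\ell$ of $h(\Phi_\ell)$ and $\bar h'_\ell$ of $h'(\Phi_\ell)$. Remove the mark and set its counter to zero.

**Step 2** Write $\hat h_\ell=(c_\ell,B_\ell)$. Find $x^+$, $d_\ell$ and $g_\ell^+$ such that

$$\Phi_\ell(d_\ell,c_\ell)=(U_\ell x^+,g_\ell^+)\ \text{ for all }\ell,\qquad W(x^+)+\sum_\ell U_\ell^Tg_\ell^+=0. \tag{2.3}$$

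**Step 3** For every $\ell$, put $V_\ell=(d_\ell,c_\ell,B_\ell,\eta)$ and $\alpha_\ell=|V_\ell|$. Update

$$\Phi_\ell:=\Phi_\ell\,e^{(d_\ell,c_\ell,0,0)}e^{(0,0,B_\ell,\eta)},\qquad \hat h_\ell:=\hat h_\ell+\bar h'_\ell V_\ell+\alpha_\ell(\bar h_\ell-\hat h_\ell).$$

Add $\alpha_\ell$ to the counter, and mark the element if the counter is at least $\rho$.

**Step 4** Set $x:=x^+$ and $t:=te^{-\eta}$. If $t\le t_{\rm end}$, return $P_Xx$. Otherwise go to Step 1.

*Remark 2.1* The first condition in (2.3) expresses $g_\ell^+$ as an affine function of $U_\ell x^+$, with the positive definite matrix $Z_+Y_+^{-1}$. Thus (2.3) is a known strongly monotone Lipschitz equation. It has a unique solution and requires no evaluation of an element. If $X=\mathbb R^n$, it is a sparse linear system. After Step 3, the centre of $\Phi_\ell$ is $(U_\ell x^+,g^+_\ell)$.

## 3 Convergence analysis

Assumptions A1 and A2 hold throughout this section, and $C$ denotes absolute constants. We first treat a single element.

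**Lemma 3.1** *Let $\Phi$ be regular. Then $|\mathcal N(u)|\le|u|+2\sqrt s$ and $\|S\|\le\Gamma$. For $0<\zeta<1$, the value $\mathcal N(u)$ can be computed with error at most $\zeta(|u|+2\sqrt s)$ from $O(s^2\log(\Gamma/\zeta))$ evaluations of the element.*

*Proof* The first bound follows from $|\mathcal N(0)|\le|e|+\mathbb E|\xi|$.

Every difference $\Delta$ of two points on the graph satisfies $|\Delta|^2\le\Gamma_0^2q(\Delta)$, where $\Gamma_0^2=(1+\Lambda^2)/\sigma$. Therefore $u\mapsto S_+u+S_-\mathcal N(u)$ is $\Gamma_0$-Lipschitz. Gaussian integration by parts gives $E=\mathbb E\nabla\mathcal N$, so $\|S_++S_-E\|\le\Gamma_0$.

Let $Q$ be the symmetric matrix of $q$. Inverting the identity $S^TQS=\operatorname{diag}(I,-I)$ gives $S_+S_+^T-S_-S_-^T=Q^{-1}$. Since $\|Q^{-1}\|=2$, we get $\|S_-\|\le\|S_+\|+\sqrt2$. Together with $\|E\|\le1/2$, this yields $\|S_+\|\le2\Gamma_0+\sqrt2$, and hence $\|S\|\le\Gamma$.

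Put $L_1=(\Lambda+1)\Gamma^2$ and $r=\zeta(|u|+2\sqrt s)/L_1$. Apply the ellipsoid method [23] to (2.2), starting from the ball of radius $2(|u|+2\sqrt s)$ and using the cuts $\Psi_u(v_k)^T(v-v_k)\le0$. If $|v_k-\mathcal N(u)|>r$, strong monotonicity shows that the cut retains the ball of radius $r/L_1$ about $\mathcal N(u)$.

Each step reduces the volume by at least the factor $e^{1/(2s+2)}$. So within the stated number of steps, some $v_k$ lies within $r$ of $\mathcal N(u)$. The iterate with the least $|\Psi_u(v_k)|$ then lies within $L_1r$ of it. □

The defect is smooth even though the element is not.

**Lemma 3.2** *There is an absolute constant $C_1\ge1$ such that, at every regular frame and for all moves $V,\tilde V$,*

$$|h'(\Phi)V|\le C_1s^3|V|,\qquad \Big|\frac d{d\tau}h'(\Phi e^{\tau\tilde V})V\Big|_{\tau=0}\le C_1s^3|V||\tilde V|. \tag{3.1}$$

*Moreover, for $V=(d,c,B,\eta)$,*

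$$(c,B)+h'(\Phi)V=\mathcal P\big[\nabla\mathcal N\,(d+B^T\mathcal N)\big]+\eta\,\mathcal P\big[\mathcal N-\nabla\mathcal N\,\xi\big]. \tag{3.2}$$

*Proof* We may take $|V|,|\tilde V|\le1$. For small $\tau=(\tau_1,\tau_2)$, put

$$A_\tau=e^{\tau_1\tilde V}e^{\tau_2V},\qquad (a_\tau(u),b_\tau(u))=A_\tau^{-1}(u,\mathcal N(u)).$$

The map $\mathcal N_\tau$ of the frame $\Phi A_\tau$ satisfies $\mathcal N_\tau\circ a_\tau=b_\tau$. Also, $a_\tau$ differs from the identity by a contraction. A change of variables therefore gives

$$h(\Phi A_\tau)=(2\pi)^{-s/2}\int (b_\tau,\ b_\tau a_\tau^T)\,e^{-|a_\tau|^2/2}\det\nabla a_\tau\,du.$$

The integrand is smooth in $\tau$. Its derivatives are dominated by a polynomial times a Gaussian, so we may differentiate under the integral.

Let $\varpi=|u|+\sqrt s$. At $\tau=0$, the functions $a_\tau,b_\tau$ and their first two $\tau$-derivatives are $O(\varpi)$. The corresponding derivatives of $\nabla a_\tau$ have spectral norm $O(1)$. Thus $(b_\tau,b_\tau a_\tau^T)$ and its first two derivatives are $O(\varpi^2)$. The same bound holds for the first two derivatives of $-|a_\tau|^2/2+\log\det\nabla a_\tau$. Hence the first two derivatives of the integral are at most $C\,\mathbb E(|\xi|+\sqrt s)^6\le Cs^3$, which proves (3.1).

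Now take $\tau_1=0$, and write $V(\xi,\mathcal N(\xi))=(V_1,V_2)$. The point $u=a_\tau^{-1}(\xi)$ satisfies

$$u=\xi+\tau_2V_1+O(\tau_2^2),\qquad \mathcal N_\tau(\xi)=\mathcal N(u)-\tau_2V_2+O(\tau_2^2).$$

The difference quotients of $\mathcal N_\tau(\xi)$ are bounded by $C(|\xi|+\sqrt s)$. Rademacher's theorem and dominated convergence give $h'(\Phi)V=\mathcal P[\nabla\mathcal N\,V_1-V_2]$, which is (3.2). □

The next lemma is the source of contraction. We use the norm

$$|(e,E)|_*=\big(\tfrac32|e|^2+|E|^2\big)^{1/2}.$$

**Lemma 3.3** *At a regular frame, every move $V=(d,c,B,\eta)$ satisfies*

$$|(c,B)+h'(\Phi)V|_*\le\big(|d|^2+\tfrac34|B|^2\big)^{1/2}+2|h(\Phi)||V|+3\sqrt s\,|\eta|.$$

*Proof* Write $\mathcal N=e+E\xi+\mathcal N_2$. For a scalar Lipschitz function $g$ with Hermite components $g_k$, one has $\mathbb E|\nabla g|^2=\sum_kk\|g_k\|_{L^2}^2$; see [22]. Apply this to $b^T\mathcal N$ for each column $b$ of $B$. Since $\mathcal N_2$ contains only components with $k\ge2$, we obtain $\|B^T\mathcal N_2\|_{L^2}^2\le|B|^2/2$.

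Put $Y=\nabla\mathcal N(d+B^T\mathcal N_2)$. Using $\|\nabla\mathcal N\|\le1$, $\mathbb E\mathcal N_2=0$ and $\mathbb E\nabla\mathcal N=E$, we get

$$|\mathcal PY|^2\le|d|^2+\tfrac12|B|^2,\qquad |\mathbb EY|\le|B|/\sqrt2+|h||d|.$$

Because $|\mathcal PY|_*^2=|\mathcal PY|^2+\frac12|\mathbb EY|^2$, it follows that

$$|\mathcal PY|_*\le\big(|d|^2+\tfrac34|B|^2\big)^{1/2}+|h||d|.$$

The rest of the first term in (3.2) is $\nabla\mathcal N B^T(e+E\xi)$, whose $L^2$ norm is at most $|B||h|$. Finally, $\|\mathcal N\|_{L^2}^2\le s+1/4$ by the Hermite identity, and $\|\nabla\mathcal N\,\xi\|_{L^2}\le\sqrt s$. Adding these bounds and using $|\cdot|_*\le\sqrt{3/2}\,|\cdot|$ proves the lemma. □

**Lemma 3.4** *Let $|h(\Phi)|\le1/4$ and $0<\beta'\le1/2$. With $s^{O(1)}\log\Gamma\,\log(1/\beta')$ evaluations of the element, one can compute $\bar h$ and $\bar h'$ such that, with probability at least $1-\beta'$,*

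$$|\bar h-h(\Phi)|\le\delta_0/2,\qquad \|\bar h'-h'(\Phi)\|\le\delta_0/2.$$

*Proof* At a regular frame, the random variable $(\mathcal N(\xi),\mathcal N(\xi)\xi^T)$ has second moment $O(s^2)$. Computing $\mathcal N$ by Lemma 3.1 introduces a bias $O(\zeta s)$. A coordinatewise median of sample means [23] therefore estimates $h$ within any prescribed error $s^{-O(1)}$, at the stated cost.

Form forward differences along the $(s+1)^2$ coordinate moves, with step $c_1/s^4$ and with values of $h$ accurate to $c_2/s^5$. For small absolute constants $c_1,c_2$, Lemma 3.2 shows that all frames used are regular. It also shows that every column of $\bar h'$ has error at most $\delta_0/(2s+2)$. A union bound completes the argument. □

**Lemma 3.5** *As long as the estimates in Step 1 succeed, Algorithm 2.1 maintains*

$$\sum_\ell|\hat h_\ell|_*^2\le\rho^2,\qquad |\hat h_\ell-h(\Phi_\ell)|\le3\delta_0\ \text{ for all }\ell. \tag{3.3}$$

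*Every iteration also satisfies $\sum_\ell\alpha_\ell^2\le4\rho^2$.*

*Proof* In the initial frame, a graph point $(y,\tilde G(y))$ has coordinates with $2t_0\sqrt K\,v=Ky-\tilde G(y)$. Since $|Ky-\tilde G(y)|\le s+K+2|y|$, we obtain

$$|\mathcal N(u)|\le\frac{s+K}{t_0\sqrt K}+\frac{2|u|}K.$$

Thus $|h|\le\delta_0$, and (3.3) holds initially.

Suppose that (3.3) holds at the start of an iteration, so that $|h(\Phi_\ell)|\le4\delta_0$. The current centres $(U_\ell x,g_\ell)$ satisfy $W(x)+\sum_\ell U_\ell^Tg_\ell=0$. This holds initially because $W(0)=0$, and afterwards by (2.3). Monotonicity of $W$ gives

$$0\ge\sum_\ell(g_\ell^+-g_\ell)^TU_\ell(x^+-x)=t^2\sum_\ell\big(|d_\ell|^2-|c_\ell|^2\big). \tag{3.4}$$

Hence $\sum_\ell\alpha_\ell^2\le\frac43\rho^2+m\eta^2\le4\rho^2$.

Fix an element and omit its index. From its last estimate to the end of the present step, its frame follows flows of total length at most $\sqrt2(\rho+2\rho)<5\rho$. By Lemma 3.2 and continuity, the frame stays regular on this path, and both $h$ and $h'$ change by at most $\delta_0/2$. Therefore $|\bar h-h|\le\delta_0$ and $\|\bar h'-h'\|\le\delta_0$ along the path.

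Denote updated values by a superscript $+$. Then $|h^+-h-\bar h'V|\le2\delta_0\alpha$, and so

$$|\hat h^+-h^+|\le(1-\alpha)|\hat h-h|+\alpha|\bar h-h|+2\delta_0\alpha\le3\delta_0.$$

Also, $\hat h^+$ differs from $\hat h+h'(\Phi)V$ by at most $5\delta_0\alpha$. Lemma 3.3 now yields

$$|\hat h^+|_*\le\big(|d|^2+\tfrac34|B|^2\big)^{1/2}+15\delta_0\alpha+3\sqrt s\,\eta.$$

By (3.4), $\sum_\ell(|d_\ell|^2+\frac34|B_\ell|^2)\le\frac34\rho^2$. Minkowski's inequality gives

$$\Big(\sum_\ell|\hat h_\ell^+|_*^2\Big)^{1/2}\le\Big(\frac{\sqrt3}2+30\delta_0+\frac3{100}\Big)\rho<\rho.\qquad\square$$

We return to the original scaling.

**Theorem 3.6** *Let A1 and A2 hold, and let $\epsilon,\beta\in(0,1/2]$. With probability at least $1-\beta$, Algorithm 2.1 returns $x\in X$ with $\|F(x)\|\le\epsilon LR$. It uses at most*

$$O\Big(s^{O(1)}\sqrt n\,\log^3\frac n{\epsilon\beta}\Big)\ \text{rounds}\quad\text{and}\quad O\Big(s^{O(1)}n\,\log^3\frac n{\epsilon\beta}\Big)\ \text{element evaluations}.$$

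*Proof* The number of iterations is $k=\lceil\eta^{-1}\log(t_0/t_{\rm end})\rceil$. Take $\beta'=\beta/(mk)$ in Lemma 3.4, so that all estimates succeed with probability at least $1-\beta$. Marked elements are processed simultaneously, which gives the bound on the rounds.

In each iteration, $\sum_\ell\alpha_\ell\le2\rho\sqrt m$. Hence at most $m+2k\sqrt m$ estimates are computed in total, which gives the bound on the evaluations. We stop the algorithm if it exceeds either bound.

At termination, each centre lies within $2\sqrt s\,\Gamma t$ of the graph point $\Phi_\ell(0,\mathcal N(0))$. Thus

$$|\tilde G_\ell(U_\ell x)-g_\ell|\le2(1+\Lambda)\sqrt s\,\Gamma t\le\sigma/m.$$

By (2.3), $\|\tilde F(x)\|\le\sigma$, and Lemma 2.1 applies. □

To replace $n$ by $\nu$, we add one assumption.

**A3** The system is banded, and $F$ is $\mu$-strongly monotone and $L$-Lipschitz, where $\mu>0$ is known.

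Divide the variables into consecutive blocks of size $s$, and the blocks into consecutive *cores* of $w$ blocks. The last block and the last core may be shorter. The *window* $I$ of a core consists of that core and its neighbouring cores. Let $y^I$ vanish outside $I$ and satisfy $F_i(y^I)=0$ for $i\in I$. Strong monotonicity shows that $y^I$ exists, is unique, and has norm at most $\|F(0)\|/\mu$.

**Lemma 3.7** *Under A1–A3, the restriction of $y^I-x^*$ to the core has norm at most $2\kappa e^{-w/(8\bar\kappa)}\|x^*\|$.*

*Proof* Mollify $F$, average its Jacobian along the segment from $x^*$ to $y^I$, and pass to a limit. This gives a block tridiagonal matrix $J$ with

$$F(y^I)=J(y^I-x^*),\qquad \|J\|\le L,\qquad J+J^T\succeq2\mu\,\mathrm{Id}.$$

If $F$ is a gradient, then $J$ is symmetric. The rows in $I$ give $J_{II}(y^I-x^*)_I=r$, where $r=J_{II^c}x^*_{I^c}$. The vector $r$ is supported at block distance $w$ from the core, and $\|r\|\le L\|x^*\|$.

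Put $\lambda=1/(8\bar\kappa)$, and let the diagonal matrix $\Omega$ multiply a block at distance $j$ from the core by $e^{-\lambda j}$. In the general case,

$$\|\Omega J_{II}\Omega^{-1}-J_{II}\|\le2L(e^\lambda-1)\le\mu/2.$$

In the gradient case, the symmetric part of this difference has norm at most $2L(\cosh\lambda-1)\le\mu/2$. In both cases $\Omega J_{II}\Omega^{-1}$ is $\mu/2$-strongly monotone. Hence $\|\Omega(y^I-x^*)_I\|\le2\|\Omega r\|/\mu$, which proves the claim. □

**Theorem 3.8** *Let A1–A3 hold, and let $\epsilon,\beta\in(0,1/2]$. With probability at least $1-\beta$, a point $x\in X$ with $\|F(x)\|\le\epsilon\|F(0)\|$ can be found in*

$$O\Big(s^{O(1)}\sqrt\nu\,\log^4\frac{n\kappa}{\epsilon\beta}\Big)$$

*rounds. The number of element evaluations is $O\big(s^{O(1)}n\log^3(n\kappa/(\epsilon\beta))\big)$.*

*Proof* Put $R=\|F(0)\|/\mu$, $\epsilon'=\epsilon/(3\sqrt n\,\kappa^2)$ and $w=\lceil8\bar\kappa\log(1/\epsilon')\rceil$. Fixing some variables of a monotone element at zero, and deleting the corresponding outputs, preserves monotonicity. So each window problem satisfies A1 and A2 without constraints, and it has at most $\min\{n,3sw\}$ variables.

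Apply Theorem 3.6 to all windows simultaneously, with accuracy $\epsilon'$ and failure probability $\beta/n$. Each element meets at most four windows, so this costs a factor of four in rounds.

Take each core from the answer for its own window. By Lemma 3.7, the assembled vector lies within $3\sqrt n\,\kappa\epsilon'R$ of $x^*$. Its projection onto $X$ is at least as close, and therefore has residual at most $\epsilon\|F(0)\|$. □

## 4 Lower bounds

We now show that the exponent in Theorem 3.8 cannot be reduced. Apart from the problem data and (1.3), the notation of this section is independent of Sects. 2 and 3.

The plan is to hide $T$ successive table lookups in a composition of about $T^2$ nonexpansive maps of small dimension. The obstacle is that a nonexpansive map brings different inputs closer, and this loss accumulates along the composition. We control it by providing many copies of each subcomputation. Two different inputs are sent through almost disjoint sets of copies.

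Fix integers $D\ge2$ and $H\ge4$. A *pointer* is a member of a set $\mathcal A$ of size $M=2^{H^2}$. A *table* is a map $\pi:\mathcal A\to\mathcal A$. A *word* is a nonempty sequence of at most $H+3$ pointers, and $wa$ denotes the word $w$ followed by the pointer $a$. Put

$$r=2H^3,\qquad J=\lceil32\ln(4D)\rceil,\qquad K=4rD(J+1),\qquad \gamma=\frac rK=\frac1{4D(J+1)},$$

and choose a prime $p\in[K,2K]$.

There are at most $2^r$ words, so we can assign to them distinct polynomials of degree less than $r$ over $\mathbb F_p$. Fix $K$ distinct points of $\mathbb F_p$, called *columns*. A *cell* is a pair consisting of a column and a value in $\mathbb F_p$. The word $w$ selects the set $S(w)$ of the $K$ cells on the graph of its polynomial.

Let $e_w\in\mathbb R^{Kp}$ be $K^{-1/2}$ times the indicator vector of $S(w)$. Two distinct polynomials agree at fewer than $r$ points, so

$$|e_w|=1,\qquad 0\le\langle e_w,e_{w'}\rangle\le\gamma\quad(w\ne w'). \tag{4.1}$$

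A *slot* is a copy of $\mathbb R\times\mathbb R^{Kp}$. In a slot, define

$$\hat e_w=(0,e_w),\qquad f_0(w,b)=\big(\tfrac{\sqrt{15}}4,\ \tfrac14e_{wb}\big).$$

The angle between distinct vectors $\hat e_w$ is at least $\pi/3$. The inner products of the vectors $f_0$ for distinct pairs $(w,b)$ lie in $[15/16,31/32]$.

**Lemma 4.1** *Let $(x_i)$ and $(y_i)$ be finite families in a Euclidean space, with $|x_i|=|y_i|$ and $\langle x_i,x_j\rangle\le\langle y_i,y_j\rangle$ for all $i,j$. Then a nonexpansive map of that space sends $\lambda x_i$ to $\lambda y_i$ for all $i$ and all $\lambda\ge0$.*

*Proof* The hypotheses give $|\lambda y_i-\lambda'y_j|\le|\lambda x_i-\lambda'x_j|$ for $\lambda,\lambda'\ge0$. Kirszbraun's theorem [21] states that a nonexpansive map from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space. □

We use Lemma 4.1 only for maps that do not depend on the tables. Maps that do depend on them are given explicitly, so that one evaluation reveals little.

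**Lemma 4.2** *For each table $\pi$ there is a nonexpansive map of a slot, called a lookup, with the following properties.*

1. *It sends $\lambda\hat e_w$ to $\lambda f_0(w,\pi(a))$ for every $\lambda\ge0$ and every word $w$ of length at most $H+2$, where $a$ is the last pointer of $w$.*
2. *Its value at any point can be computed from at most one entry of $\pi$. The point alone determines which entry.*

*Proof* Put $\vartheta=\arcsin(1/4)<\pi/6$. The spherical caps of radius $\vartheta$ about the vectors $\hat e_w$ are disjoint. For a unit vector $y$ in the cap of $w$, define

$$g(y)=(\cos\tau,\ \sin\tau\;e_{w\pi(a)}),\qquad \tau=\vartheta-\angle(y,\hat e_w).$$

Outside the caps, put $\tau=0$ and $g(y)=(1,0)$.

If $y$ and $y'$ do not lie in two different caps, then $\angle(g(y),g(y'))=|\tau-\tau'|\le\angle(y,y')$. If they lie in the caps of $w\ne w'$, then

$$\angle(g(y),g(y'))\le\tau+\tau'=2\vartheta-\angle(y,\hat e_w)-\angle(y',\hat e_{w'})\le\angle(y,y').$$

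Thus $g$ does not increase angles. By the law of cosines, its positively homogeneous extension is nonexpansive. Both properties follow from the definition. □

A *register* consists of $J+1$ slots, numbered $0,\dots,J$. Its dimension is $d_0=(J+1)(Kp+1)$.

A *program* is a sequence of maps, called steps, on a space consisting of one register and some workspace. A step is of one of two kinds:

- a *fixed* nonexpansive map, which preserves the origin and does not depend on the tables;
- a lookup on one slot, combined with the identity on the other coordinates.

The number of steps is the *length* of the program, and the dimension of its space is the *width*.

We say that a program *follows $T$ tables with overlap $\omega$* if there are unit vectors $f(w,b)$ in the register, independent of the tables, with

$$\langle f(w,b),f(w',b')\rangle\le\omega\quad\text{whenever }(w,b)\ne(w',b'), \tag{4.2}$$

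and the following holds for all tables $\pi_1,\dots,\pi_T$, all $\lambda\ge0$ and all permitted words $w$. Start with $\lambda\hat e_w$ in slot $0$ and zero elsewhere, and let $a$ be the last pointer of $w$. Then the program ends with

$$\lambda f\big(w,\ \pi_T\circ\cdots\circ\pi_1(a)\big)$$

in the register and zero in the workspace. Moreover, every lookup in this run receives a nonnegative multiple of some $\hat e_{w'}$ with $w'$ of length at most $H+2$.

**Lemma 4.3** *There is a program that follows $T=D^H$ tables with overlap $1/(2D)$, on words of length one. Its length is at most $(4JK^2)^{H+1}$ and its width is at most $(1+(H+1)Kp)d_0$.*

*Proof* We construct programs of levels $j=0,\dots,H+1$. At level $j$, words of length at most $H+2-j$ are permitted. The program of level $0$ is a single lookup, with overlap $31/32$.

Suppose that the program of level $j-1$ has output vectors $f$ and overlap $\omega$. For $j=1$ put $D'=1$ and $\omega=31/32$. For $j\ge2$ put $D'=D$ and $\omega=1/(2D)$. In both cases,

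$$\theta:=D'\omega\le31/32.$$

We construct a program for $D'$ times as many tables, with overlap $1/(2D)$.

*Notation.* Divide the tables into $D'$ consecutive groups. Divide the columns into $D'$ groups of size $k=K/D'$. Let $S_i(w)$ be the part of $S(w)$ in column group $i$, and let $\sigma_i(w)$ be $k^{-1/2}$ times its indicator vector. Then $\sum_i\sigma_i(w)=\sqrt{D'}\,e_w$.

The new workspace contains one register for each cell, together with one copy of the old workspace. In the cell registers, define two families of unit vectors:

- $u_i(w,a)$ has $k^{-1/2}\hat e_{wa}$ in slot $0$ of every register indexed by $S_i(w)$;
- $v_i(w,a,b)$ has $k^{-1/2}f(wa,b)$ in every register indexed by $S_i(w)$.

All their other entries are zero. For distinct triples, (4.2) gives

$$\langle v_i(w,a,b),v_i(w',a',b')\rangle\le\omega\,\langle\sigma_i(w),\sigma_i(w')\rangle. \tag{4.3}$$

*One pass.* The new program makes $J$ passes. In pass $l$, we also let $u_{D'+1}(w,b)$ denote the vector $\hat e_{wb}$ in slot $l$ of the main register. The inner products within each family $u_i$ are nonnegative.

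We describe the pass for the input $\hat e_w$ in slot $0$ of the main register. Every operation extends to nonnegative multiples. Let $a_0$ be the last pointer of $w$, and let $a_i$ be the result of applying table group $i$ to $a_{i-1}$.

The first step replaces $\hat e_w$ by the scalar $\sqrt\gamma$ in the first coordinate of slot $l$, together with $\sqrt{1-\gamma}\,u_1(w,a_0)$ in the cell registers. For distinct words, the inner product is at most $\gamma$ before this step and at least $\gamma$ after it. So Lemma 4.1 realizes it as a fixed step.

Put $m_i=1-(i-1)\omega$. For $i=1,\dots,D'$, perform the following two operations.

(a) Run the program of level $j-1$, with table group $i$, on each register of column group $i$ in turn. Each run restores the old workspace to zero, and a zero register remains zero. Hence $u_i(w,a_{i-1})$ becomes $v_i(w,a_{i-1},a_i)$.

(b) Apply a fixed step that satisfies, for all $w,a,b$,

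$$\sqrt{m_i}\,v_i(w,a,b)\longmapsto\sqrt\omega\,\sigma_i(w)\ \oplus\ \sqrt{m_{i+1}}\,u_{i+1}(w,b). \tag{4.4}$$

Here $\sigma_i(w)$ is written into the coordinates of slot $0$ of the main register that belong to column group $i$. These coordinates are zero before the step. The step is the identity on all coordinates not involved in (4.4).

The two sides of (4.4) have equal norms, because $m_i=\omega+m_{i+1}$. By (4.3) and $m_i\le1$, inner products do not decrease. Lemma 4.1 therefore provides the step.

Put $b=a_{D'}$. At the end of the pass the workspace is zero, and slots $0$ and $l$ of the main register contain, respectively,

$$\sqrt{(1-\gamma)\theta}\;\hat e_w\qquad\text{and}\qquad\Big(\sqrt\gamma,\ \sqrt{(1-\gamma)(1-\theta)}\;e_{wb}\Big).$$

Slot $0$ again holds a multiple of the input, so the next pass can start.

*The output.* After $J$ passes, the main register holds a unit vector that depends only on $(w,b)$. Consider the inner product of two such vectors for distinct pairs.

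- Slot $0$ contributes at most $\theta^J\le1/(4D)$.
- The first coordinates of slots $1,\dots,J$ contribute at most $J\gamma$.
- The remaining coordinates contribute at most $\gamma$, by (4.1).

The total is at most $1/(4D)+(J+1)\gamma=1/(2D)$.

Finally, the lengths satisfy $N_j\le J(KpN_{j-1}+D+1)\le4JK^2N_{j-1}$, and the width grows by $Kp\,d_0$ at each level. □

**Lemma 4.4** *Fix $\delta\in(0,1/2)$ and $c\ge1$. There is a constant $C$ such that, for every sufficiently large $\nu$, the parameters can be chosen so that the length $N$ and the width $d$ in Lemma 4.3 satisfy*

$$35(N+2)d\le\nu,\qquad 2d\le(\log\nu)^C,\qquad T\ge\nu^{1/2-\delta},\qquad M\ge\nu^{c+3}.$$

*Proof* Take an integer $A\ge3/\delta$ and put $D=H^A$, so that $T=H^{AH}$. For large $H$, we have $4JK^2\le H^7D^2$ and $d\le H^{O(A)}$. Hence $35(N+2)d\le T^{2+8/A}$.

Choose the largest $H$ with $T^{2+8/A}\le\nu$. Then $T\ge\nu^{1/2-2/A-o(1)}$ and $\log\nu=\Theta(H\log H)$. The remaining bounds follow, since $M=2^{H^2}$. □

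Fix a pointer $b_0$, and put $b_t=\pi_t(b_{t-1})$ for $t=1,\dots,T$.

**Lemma 4.5** *Let the tables be independent and uniformly random. A randomized method that reads at most $Q$ entries, in fewer than $T$ rounds, returns $b_T$ with probability at most $(Q+1)/M$.*

*Proof* Draw independent uniform pointers $b_1,\dots,b_T$ and independent uniform tables $\pi_t^0$. Obtain $\pi_t$ from $\pi_t^0$ by setting its value at $b_{t-1}$ equal to $b_t$. The resulting tables are independent and uniform.

Consider an auxiliary run, subject to the same budget, in which round $i$ is answered from $\pi_t$ for $t\le i$ and from $\pi_t^0$ for $t>i$. Its questions in round $i$ are independent of $(b_i,\dots,b_T)$. Thus a question in that round to a table $t>i$ equals $b_{t-1}$ with probability $1/M$.

Unless such a question occurs, the auxiliary run and the true run coincide. They therefore differ with probability at most $Q/M$. The output of the auxiliary run is independent of $b_T$, so it is correct with probability $1/M$. □

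From now on, let $\phi_1,\dots,\phi_N$ be the steps of the program. Let $z_0$ be its initial state for the one-letter word $b_0$ and $\lambda=1$, and put $z_t=\phi_t(z_{t-1})$. The steps are nonexpansive and preserve the origin, and $|z_N|=|z_0|=1$. Hence every $z_t$ is a unit vector. By (4.2),

$$\text{the states $z_N$ for distinct values of $b_T$ are more than $1.2$ apart.} \tag{4.5}$$

**Theorem 4.6** *For every $\delta\in(0,1/2)$ and $c\ge1$ there is a constant $C$ such that the following holds for all sufficiently large $N$, in some dimension $d\le(\log N)^C$.*

*Consider a randomized method that is given a unit vector $z_0$ and can evaluate nonexpansive maps $\phi_1,\dots,\phi_N$ of $\mathbb R^d$ that preserve the origin. Suppose that it uses fewer than $N^{1/2-\delta}$ rounds and at most $N^c$ evaluations of each map, distributed arbitrarily among the rounds. Then, on some instance, it returns a point within $1/2$ of $\phi_N\circ\cdots\circ\phi_1(z_0)$ with probability at most $1/N$.*

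*Proof* Apply Lemma 4.4 with $\nu$ equal to the prescribed length, and append identity maps to the program. By Lemma 4.2, the method can be simulated by reading at most $\nu^{c+1}$ table entries in the same rounds. By (4.5), a successful output determines $b_T$. Lemma 4.5 bounds the average success probability by $(\nu^{c+1}+1)/M\le1/\nu$. □

We now prove the main theorem.

**Theorem 4.7** *For every $\delta\in(0,1/2)$ and $c\ge1$ there are constants $C$ and $\nu_0$ with the following property. Let $n$ and $\kappa$ be given, let $\nu$ be defined by either case of (1.3), and suppose that $\nu\ge\nu_0$. Then there is a finite family of problems such that:*

1. *All members satisfy A1–A3 with $X=\mathbb R^n$, condition number at most $\kappa$, the same matrices $U_\ell$, and $s\le(\log\nu)^C$. In the gradient case, all elements are gradients of convex functions.*
2. *Suppose that a randomized method uses fewer than $\nu^{1/2-\delta}$ rounds and at most $\nu^c$ evaluations of each element, distributed arbitrarily among the rounds. Then, on some member, its output satisfies*
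$$\|F(x)\|\le\frac{\|F(0)\|}{2\kappa}$$
*with probability at most $1/\nu$.*

*Proof* Use the program of Lemma 4.4, with unknowns $x_0,\dots,x_N\in\mathbb R^d$ and $s=2d$. Any remaining unknowns receive the equations $x_i=0$, which do not affect the argument.

In each case we show two facts. An evaluation of an element needs at most one table entry, determined by the query point. A successful output determines $b_T$. The result then follows from Lemma 4.5, as in Theorem 4.6.

*The general case.* Put $\rho=1-1/(2N)$ and $\psi_t(y)=\rho^t\phi_t(\rho^{1-t}y)$. Define

$$F_0(x)=x_0-z_0,\qquad F_t(x)=x_t-\psi_t(x_{t-1})\quad(1\le t\le N).$$

This mapping is the identity minus a $\rho$-Lipschitz map. It is therefore $2$-Lipschitz and $1/(2N)$-strongly monotone, with condition number at most $4N\le\kappa$.

It is the sum of the two end elements $x_0/2-z_0$ and $x_N/2$, and of the elements

$$(x_{t-1},x_t)\longmapsto\big(x_{t-1}/2,\ x_t/2-\psi_t(x_{t-1})\big).$$

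These are $2$-Lipschitz. They are monotone because $\frac12|u|^2+\frac12|v|^2\ge|u||v|$. By Lemma 4.2, each evaluation needs at most one table entry.

We have $\|F(0)\|=1$, and the solution is $x_t^*=\rho^tz_t$. A successful output satisfies $\|F(x)\|\le1/(8N)$, so $\|x-x^*\|\le1/4$. Since $\rho^N\ge1/2$, it determines $b_T$ by (4.5).

*The gradient case.* We construct closed convex cones $\mathcal K_t\subseteq\mathbb R^d\times\mathbb R^d$ such that

$$(z_{t-1},z_t)\in\mathcal K_t,\qquad \langle z_{t-1},y\rangle\le\langle z_t,y'\rangle\ \text{ for all }(y,y')\in\mathcal K_t. \tag{4.6}$$

For a fixed step, define $\mathcal K_t$ by the inequalities $\langle u,y\rangle\le\langle\phi_t(u),y'\rangle$, for all $u$ with $|\phi_t(u)|=|u|$. Nonexpansiveness gives the first assertion of (4.6). The choice $u=z_{t-1}$ gives the second.

For a lookup, require $y=y'$ outside its slot. Within the slot, write $y'=(y'_0,\bar y')$ and impose

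$$\tfrac78|y|+\tfrac14|\bar y'|\le\tfrac{\sqrt{15}}4\,y'_0, \tag{4.7}$$

$$\langle\hat e_w,y\rangle\le\langle f_0(w,\pi(a)),y'\rangle. \tag{4.8}$$

Condition (4.8) is imposed for all words $w$ of length at most $H+2$, with last pointer $a$. Every pair $\lambda(\hat e_w,f_0(w,\pi(a)))$ with $\lambda\ge0$ satisfies (4.7) with equality. It satisfies all of (4.8), since $\gamma\le15/16$. The lookup receives such an input, so (4.6) holds again.

Projection onto this cone needs at most one table entry. Indeed, under (4.7), the right side of (4.8) is at least $\frac78|y|$. So for $y\ne0$, the inequality for $w$ can be active or violated only if $\langle\hat e_w,y\rangle\ge\frac78|y|$. Since $\arccos(7/8)<\pi/6$, this holds for at most one $w$. If $y=0$, all of (4.8) holds.

To compute the projection, first project onto the cone (4.7), which does not depend on the table. At most one inequality of (4.8) must then be checked. If it fails, project instead onto the intersection of (4.7) with that one halfspace. That inequality is active at the new point, so the point satisfies all the others and is the required projection.

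Let $\mathbb B$ be the unit ball, put $\mu=1/(400(N+2)^2)$, and define $F=\nabla f$, where

$$f(x)=\tfrac12|x_0-z_0|^2+\tfrac12\sum_{t=1}^N\operatorname{dist}^2\big((x_{t-1},x_t),\mathcal K_t\big)+\tfrac12\operatorname{dist}^2(x_N,\mathbb B)+\frac\mu2\sum_{t=0}^N|x_t|^2.$$

The gradients of the summands are the elements. The mapping $F$ is $3$-Lipschitz and $\mu$-strongly monotone, with $3/\mu\le\nu^2\le\kappa$. Also $\|F(0)\|=1$.

By (4.6), $\min f\le f(z)=\mu(N+1)/2$. A successful output has $\|\nabla f(x)\|\le\mu$. Strong convexity then gives $f(x)\le\min f+\mu/2\le\mu(N+2)$. Again by (4.6),

$$\langle z_t,x_t\rangle\ge\langle z_{t-1},x_{t-1}\rangle-\sqrt2\operatorname{dist}\big((x_{t-1},x_t),\mathcal K_t\big).$$

Sum these inequalities, include the two end terms, and apply the Cauchy–Schwarz inequality. This yields

$$\langle z_N,P_{\mathbb B}x_N\rangle\ge1-2\sqrt{(N+2)f(x)}\ge0.9.$$

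Hence $|P_{\mathbb B}x_N-z_N|<0.45$, and (4.5) shows that the output determines $b_T$. □

*Remark 4.1* Suppose that $\log(n\kappa)=O(\log\nu)$ and that the required relative residual is $1/(2\kappa)$. For every polylogarithmic $s$, Theorem 3.8 gives $\nu^{1/2+o(1)}$ rounds. By Theorem 4.7, no smaller exponent is valid for all polylogarithmic $s$. The lower bound also applies to every method that evaluates only $F$, whatever directions, line searches or storage it uses.

*Remark 4.2* The exponent in Theorem 4.6 is also optimal. Apply Theorem 3.6 to the equations $x_0-z_0=0$ and $x_t-\phi_t(x_{t-1})=0$, with the elements used above and $R=\sqrt{N+1}$. Since $|x_N-z_N|\le\sqrt{N+1}\,\|F(x)\|$, the composition can be computed to constant accuracy in $O(d^{O(1)}\sqrt N\log^3N)$ rounds.

## 5 Conclusion

For strongly monotone equations that are banded sums of monotone Lipschitz elements, polylogarithmic bandwidth reduces the worst-case number of rounds to the square root of the unstructured bound. The result is $\min\{n,\kappa\}^{1/2}$ in general and $\min\{n,\sqrt\kappa\}^{1/2}$ for gradients. It is optimal up to an arbitrarily small change in the exponent, even against methods with polynomially many parallel evaluations.

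Three limitations remain. The lower bound needs a bandwidth that grows polylogarithmically, so it does not settle any fixed bandwidth, including the tridiagonal case tested in [1]. The upper bound needs monotone elements and access to their values, and we have not proved it for an arbitrary banded monotone mapping. Finally, the constants and the power of $s$ in Algorithm 2.1 are large. We report no numerical tests and make no claim about its practical speed.
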